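# THE PRICE OF REAL SHIFTS IN OPTIMIZATION OF PARAMETRIC LINEAR SYSTEMS BY MODEL ORDER REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vibration energy of a structure in a frequency band is often minimized with Krylov reduced models that share one real expansion frequency. We determine the worst-case cost of this choice. The structures considered have arbitrary order, hysteretic loss factor $1/Q$, and a fixed number of adjustable springs. An algorithm accesses the stiffness matrix only through products and shifted solves, with vectors, designs, and shifts chosen adaptively. If it uses at most $F$ real frequencies, then finding an $\varepsilon$-optimal or $\varepsilon$-stationary design takes $\Omega((Q+Q^2/F)\log(1/\varepsilon))$ solves. For deterministic algorithms this holds for all $\varepsilon$ below an absolute constant. For randomized algorithms it holds when $\varepsilon$ is below an inverse polynomial in $Q$ and the number of products. A single reduced model attains the bound with $\log(Q/\varepsilon)$ in place of $\log(1/\varepsilon)$. We also determine the dependence on the permitted imaginary part of the shifts. At high accuracy, one complex shift is optimal up to a constant, and matching it requires on the order of $Q$ real shifts.

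**Key words.** design optimization, model order reduction, Krylov methods, lower bounds, randomized algorithms, structures and vibrations

**AMS subject classifications.** 65F10, 65Y20, 68Q17, 90C60

## 1. Introduction

In the design of a vibrating structure, the objective is typically an integral of the squared response over a frequency band. Krylov model order reduction (MOR) makes this affordable: one factorizes the system matrix at a few frequencies and recovers the rest of the band by repeated solves with the factors.

Yue and Meerbergen [13] use such models in an error-based trust region method (ETR) and an error-based penalty method (EP). They expand every model at the midpoint of the band and refine it by adding Krylov vectors. Their convergence theory requires that arbitrary accuracy can be reached, but does not quantify the work. We ask how many solves are necessary, and whether better subspaces, error estimators, or optimization strategies could reduce that number. Three lines of earlier work are relevant.

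1. Optimization with adaptively constructed reduced models was developed further in, for example, [12, 14]. These papers design and analyze particular methods. They do not bound the performance of all methods.

2. The choice of shifts has been studied extensively. Grimme [7] describes the local convergence obtained from shifts on the frequency axis and the broader convergence obtained away from it. Rates for rational Krylov methods follow from rational approximation [2, 8]. Expansions in a Cayley transform appear in [9], and an optimized complex seed frequency for damped wave problems in [1]. The advantage of complex shifts for specific methods is therefore known.

3. Lower bounds for algorithms that use matrix-vector products go back to Nemirovsky and Yudin; see [11]. Randomized algorithms are treated in [3] and, by reduction to block Krylov methods, in [4, 5, 6]. These bounds do not cover shifted solves, and one such solve already disposes of the linear system they consider.

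Our objective is a lower bound for all algorithms that use shifted solves, with the numbers of shifts and of solves counted separately. To our knowledge, this trade-off has not been determined before. For loss factor $1/Q$ and sufficiently small $\varepsilon$ (see Theorems 2.1 and 2.2), the worst-case numbers of solves are as follows.

| Expansion frequencies | Solves, up to constant factors |
|---|---|
| one real frequency, as in [13] | $Q^2\log(1/\varepsilon)$ |
| $F$ real frequencies | $(Q+Q^2/F)\log(1/\varepsilon)$ |
| one complex frequency | $Q\log(1/\varepsilon)$ |
| any number of complex frequencies | $Q\log(1/\varepsilon)$ |

The lower bound is our contribution. It holds with one design parameter, and the algorithm need only return a design, without approximating the response or certifying anything.

Section 3 constructs a response that a given list of solves cannot detect. It is a discrete version of the Blaschke products used in optimal recovery [10]. Section 4 hides this response from an adaptive algorithm. We use the rotation argument of [5, 11], but shifts chosen at run time prevent us from fixing two indistinguishable spectra in advance. We therefore arrange that the hidden modal data have an exactly uniform conditional distribution. Section 5 derives the matching upper bound by the standard Cayley expansion, and section 6 applies the results to ETR and EP.

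Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line. In section 5 they may depend on the number of design parameters. For a vector, $\|\cdot\|$ is the Euclidean norm. For a function of $\omega$, it is the norm of $L^2(1,2)$.

## 2. Description of the problem and of the cost model

Let $Q\ge2$ and $\eta=1/Q$. An *instance* consists of a real symmetric positive definite matrix $K$ of any order $n$ and real vectors $f,\ell,b_1,\dots,b_l$ of norm at most one. In mass-normalized coordinates, the system matrix is

$$
\mathcal L(\omega,\gamma)=(1+i\eta)K(\gamma)-\omega^2I,\qquad K(\gamma)=K+\sum_{j=1}^l\gamma_jb_jb_j^T,\qquad \gamma\in\Gamma=[0,1]^l .
$$

This is a special case of [13, (2.5)]. Hysteretic damping and rank-one design terms also occur in the floor example of [13]. After dropping the constant factor $(1+i\eta)^{-1}$, the output and the objective are

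$$
y(\omega,\gamma)=\ell^T\big(K(\gamma)-s(\omega)\big)^{-1}f,\qquad s(\omega)=\frac{\omega^2}{1+i\eta},\qquad g(\gamma)=\int_1^2|y(\omega,\gamma)|^2\,d\omega .
$$

A design $\gamma\in\Gamma$ is *$\varepsilon$-optimal* if $g(\gamma)\le\min_\Gamma g+\varepsilon$. It is *$\varepsilon$-stationary* if $\nabla g(\gamma)^T(\gamma'-\gamma)\ge-\varepsilon$ for all $\gamma'\in\Gamma$. We call it an *$\varepsilon$-solution* if it has at least one of these properties.

**CONDITION 1 (admissible algorithms).** *The algorithm receives $n,Q,\varepsilon,f,\ell,b_1,\dots,b_l$. In every run it accesses $K$ only as follows.*

*C1. It requests at most $P$ products $Kv$.*

*C2. It requests at most $S$ solves $\mathcal L(\omega,\gamma)^{-1}v$. If the matrix is singular, it is told so.*

*C3. The solves use at most $F\ge1$ distinct frequencies $\omega\in\mathbb C$, each with $|\operatorname{Im}\omega|\le\tau$, where $\tau\in[0,\infty]$.*

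*The vectors $v\in\mathbb C^n$, designs $\gamma\in\Gamma$, and frequencies may depend measurably on earlier answers and on random choices. Arithmetic is exact, and all other computation is free.*

Changing the design at an already used frequency does not increase $F$. Thus $F$ can be much smaller than the number of factorizations. The complexity is governed by

$$
\rho=\eta\,\min\{1,(\eta+\tau)F\}. \tag{2.1}
$$

For real frequencies, that is, $\tau=0$, we have $1/\rho=\max\{Q,Q^2/F\}$.

**THEOREM 2.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that an admissible algorithm satisfies*

$$
S\ge c\,\rho^{-1}\log(1/\varepsilon)
$$

*in each of the following cases:*

1. *It is deterministic, returns an $\varepsilon$-solution for every instance, and $0<\varepsilon\le\varepsilon_0$.*
2. *It returns an $\varepsilon$-solution with probability at least $1/2$ for every instance, and $0<\varepsilon\le(Q+P)^{-C}$.*

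**THEOREM 2.2.** *For all $F$, $\tau$, and $0<\varepsilon\le1/2$, there is an admissible deterministic algorithm that returns a design that is both $\varepsilon$-optimal and $\varepsilon$-stationary. It uses at most $F$ factorizations and at most $C_l\,\rho^{-1}\log(Q/\varepsilon)$ solves and products, where $C_l$ depends only on $l$.*

## 3. A response that the solves cannot detect

Fix an integer $T\ge1$ and put $N=\lceil C_0T^3Q^2\rceil$, where $C_0$ is a sufficiently large absolute constant. For $1\le j\le N$, let

$$
\theta_j=\frac{(j-\frac12)\pi}{N},\qquad x_j=\cos\theta_j,\qquad \lambda_j=\tan^2\frac{\theta_j}{2}.
$$

The $\lambda_j$ will be eigenvalues of $K$. We use the change of variable $x=(1-\lambda)/(1+\lambda)$, which sends $\lambda_j$ to $x_j$. Modal weights $\mu\in\mathbb R^N$ produce the response

$$
H_\mu(\omega)=\frac1N\sum_{j=1}^N\frac{\mu_j}{\lambda_j-s(\omega)} .
$$

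A list $\sigma_1,\dots,\sigma_T\in(\mathbb C\cup\{\infty\})\setminus\{\lambda_1,\dots,\lambda_N\}$ is *admissible* if its finite entries are values $s(\omega_i)$ at frequencies satisfying C3. The entry $\infty$ represents a product. Define the real polynomials

$$
q_t(x)=\big(1-x-\sigma_t(1+x)\big)\big(1-x-\bar\sigma_t(1+x)\big),
$$

with $q_t=(1+x)^2$ if $\sigma_t=\infty$. The real and imaginary parts of $1/(\lambda-\sigma_t)$ have the form $p/q_t$ with $\deg p\le2$. So does $\lambda$ when $\sigma_t=\infty$. We need the real spaces

$$
\mathcal R_t=\Big\{\frac{p}{q_1\cdots q_t}:\deg p\le2t\Big\},\qquad
\mathcal P_t=\Big\{\frac{p}{(q_1\cdots q_t)^2}:\deg p\le4t\Big\}.
$$

Both increase with $t$, and products of two elements of $\mathcal R_t$ belong to $\mathcal P_t$.

### 3.1. The influence of one shift

For $s\notin[0,\infty)$, write $s=\nu^2$ with $\operatorname{Im}\nu>0$ and set $\zeta(s)=(i-\nu)/(i+\nu)$. This is a conformal map onto the unit disk, and

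$$
s=-\Big(\frac{1-\zeta}{1+\zeta}\Big)^2,\qquad \frac{1-s}{1+s}=\frac{\zeta+\zeta^{-1}}2 .
$$

Let $\alpha=\arctan\eta$ and $k_0=(1+\eta^2)^{-1/4}$. On the band $1\le\omega\le2$ we have $\nu=k_0\omega e^{i(\pi-\alpha/2)}$. Since $1-|\zeta|^2=4\operatorname{Im}\nu/|i+\nu|^2$, the point $\zeta_\omega=\zeta(s(\omega))$ satisfies

$$
1-|\zeta_\omega|\ge c\eta,\qquad |\zeta_\omega|\ge c,\qquad |1\pm\zeta_\omega|\ge c. \tag{3.1}
$$

Let $G(\zeta,a)=\log|(1-\bar a\zeta)/(\zeta-a)|$ be the Green function of the disk.

**LEMMA 3.1.** *For every admissible list there is a set $W\subset[1,2]$ of measure at least $1/2$ such that*

$$
\int_WG(\zeta_\omega,a)\,d\omega\le C\rho
$$

*whenever $a=\zeta(\sigma_t)$ or $a=\zeta(\bar\sigma_t)$ with $\sigma_t\notin[0,\infty]$.*

*Proof.* Let $\nu_0$ be the point of the upper half-plane corresponding to $a$.

Suppose first that $(\eta+\tau)F\ge1$, and take $W=[1,2]$. The map $\log\nu$ sends the half-plane to a strip of height $\pi$. Integrate the Green function of this strip, with pole at height $\phi_0$, along the line of height $\phi$. The result vanishes at $\phi=0,\pi$ and has second derivative $-2\pi\delta_{\phi_0}$. It therefore equals

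$$
2\min(\phi,\phi_0)\big(\pi-\max(\phi,\phi_0)\big).
$$

For $\phi=\pi-\alpha/2$ this is at most $\pi\alpha$. As $d\omega\le2\,d\log\omega$, the required integral is at most $2\pi\eta=2\pi\rho$.

Otherwise, let $W$ consist of the points of $[1,2]$ at distance at least $1/(4F)$ from every $|\omega_i|$. Its measure is at least $1/2$. If $\nu_0$ comes from $\omega_i$, then $|\nu_0|=k_0|\omega_i|$ and $\operatorname{Im}\nu_0\le k_0(\tau+\eta|\omega_i|)$. On the band, $\operatorname{Im}\nu\le k_0\eta$. Hence

$$
G(\zeta_\omega,a)=\frac12\log\Big(1+\frac{4\operatorname{Im}\nu\operatorname{Im}\nu_0}{|\nu-\nu_0|^2}\Big)\le\frac{2\eta(\tau+\eta|\omega_i|)}{(\omega-|\omega_i|)^2}.
$$

If $|\omega_i|\le4$, the integral over $W$ is at most $16F\eta(\tau+4\eta)\le64\rho$. If $|\omega_i|>4$, the integrand is at most $2\eta(\tau+\eta)\le2\rho$. $\square$

### 3.2. Construction of the modal weights

**LEMMA 3.2.** *Let an admissible list have $T_0$ finite entries. There is a vector $w\in[-1,1]^N$, depending measurably on the list, such that*

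$$
\sum_{j=1}^Nw_j\varphi(x_j)=0\quad\text{for all }\varphi\in\mathcal P_T, \tag{3.2}
$$

$$
c\,e^{-C\rho T_0}\le\|H_w\|\le C. \tag{3.3}
$$

*Moreover, $|H_{\mathbf 1}|\le C$ on the band, where $\mathbf 1=(1,\dots,1)$.*

*Proof.* 1. *A polynomial with prescribed zeros.* Put $q=q_1\cdots q_T$ and

$$
Z(\zeta)=\zeta^{4T}q\big((\zeta+\zeta^{-1})/2\big)^2 .
$$

This is a nonzero real polynomial of degree at most $8T$. Each $\sigma_t\notin[0,\infty]$ contributes the zeros $\zeta(\sigma_t)$ and $\zeta(\bar\sigma_t)$ twice, and there are no other zeros in the open disk. Thus at most $4T_0$ zeros lie there.

Let $\delta=c_0\eta/T$ with a small absolute constant $c_0$, and let $d=\lceil\delta^{-2}\rceil$. Then $(1+\delta)^{-d}\le\delta$. For each zero $a$ of $Z$, define

$$
\psi_a(\zeta)=
\begin{cases}
\dfrac{\zeta-a}{1-\bar a\zeta}\,\big(1-(\bar a\zeta)^d\big), & |a|\le(1+\delta)^{-1},\\[2mm]
\dfrac{\zeta-a}{\zeta-\tilde a}\,\big(1-(\zeta/\tilde a)^d\big), & (1+\delta)^{-1}<|a|<1+\delta,\\[2mm]
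1-(\zeta/a)^d, & |a|\ge1+\delta,
\end{cases}
$$

where $\tilde a=(1+\delta)a/|a|$. Each $\psi_a$ is a polynomial of degree at most $d$ that vanishes at $a$.

On the closed disk, the factors containing $d$ have modulus in $[1-\delta,1+\delta]$. Both fractions have modulus at most one there. For the second fraction this holds because $a$ and $\tilde a$ lie on one ray, $|a|<|\tilde a|$, and $|a|+|\tilde a|\ge2$. Since $|a-\tilde a|\le2\delta$, its modulus is also at least $1-2\delta/(1-|\zeta|)$.

Taking the zeros with multiplicity, set

$$
A(\zeta)=\frac\zeta2\prod_a\psi_a(\zeta),\qquad w_j=\operatorname{Re}A(e^{i\theta_j}).
$$

The polynomial $A$ is real and divisible by $\zeta Z$. For small $c_0$ it has modulus at most one on the closed disk, so $|w_j|\le1$. For small $c_0$, (3.1) also gives

$$
|A(\zeta_\omega)|\ge c\exp\Big(-\sum_{|a|<1}G(\zeta_\omega,a)\Big).
$$

Jensen's inequality on the set $W$ of Lemma 3.1 now yields

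$$
\|A(\zeta_\omega)\|\ge c\,e^{-C\rho T_0}. \tag{3.4}
$$

For large $C_0$ we have $\deg A+4T<N$.

2. *Orthogonality.* The real polynomial $U=\zeta^{4T}A/Z=\sum_ku_k\zeta^k$ contains only powers with $4T<k<N$. On the unit circle, $A(e^{i\theta})=q(\cos\theta)^2U(e^{i\theta})$. For $\varphi=p/q^2\in\mathcal P_T$, therefore,

$$
\sum_jw_j\varphi(x_j)=\sum_ku_k\sum_jp(\cos\theta_j)\cos k\theta_j .
$$

The vectors $(\cos k\theta_j)_j$, $0\le k<N$, are mutually orthogonal, and $\deg p\le4T$. This proves (3.2).

3. *Size of the response.* With $\zeta=\zeta(s)$ and $x=(\zeta+\zeta^{-1})/2$, we have

$$
\frac1{\lambda_j-s}=\frac{(1+x)^2}{2(x-x_j)}-\frac{1+x}2
=\kappa(\zeta)\Big(1+2\sum_{k\ge1}\zeta^k\cos k\theta_j\Big)-\frac{1+x}2, \tag{3.5}
$$

where $\kappa(\zeta)=(1+\zeta)^3/(4\zeta(1-\zeta))$. By (3.1), $c\le|\kappa(\zeta_\omega)|\le C$. Multiply (3.5) by $w_j/N$ and sum over $j$. Discrete orthogonality and $A(0)=0$ give

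$$
H_w=\kappa(\zeta_\omega)\big(A(\zeta_\omega)+E\big),\qquad
|E|\le\frac{2|\zeta_\omega|^N}{1-|\zeta_\omega|}\le CQe^{-cC_0T^3Q}.
$$

Since $\rho T_0\le T$, a large $C_0$ makes $|E|$ smaller than half the right-hand side of (3.4). This proves (3.3). If all weights equal one, the terms with $1\le k<N$ in (3.5) sum to zero, and the same tail estimate bounds $H_{\mathbf 1}$. $\square$

## 4. Lower bounds for design optimization

### 4.1. What an adaptive algorithm learns

Let $m=T+3$ and $D=\operatorname{diag}(\lambda_1I_m,\dots,\lambda_NI_m)$. For a function $r$ of $x$, write $r[D]=\operatorname{diag}(r(x_1)I_m,\dots,r(x_N)I_m)$. Given vectors $z_{-1},z_0,\dots,z_T\in\mathbb R^{Nm}$ with blocks $z_{a,j}\in\mathbb R^m$, define the block Gram matrices

$$
B_j(a,a')=z_{a,j}^Tz_{a',j}.
$$

Consider an algorithm that interacts with an unknown orthogonal matrix $O$. It first receives $O^Tz_{-1}$ and $O^Tz_0$. In *step* $t=1,\dots,T$, it chooses $\sigma_t$, a real function $r=p/q_t$ with $\deg p\le2$, and a real vector $v$. It receives $O^Tr[D]Ov$.

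The following procedure answers these requests while constructing $O$. It maintains orthonormal lists $(e_i)$ and $(e_i')$, initially empty, and commits to $Oe_i=e_i'$.

**PROCEDURE 1.**

1. To *report* a vector $v'$, check whether it lies in the span of the $e_i'$. If not, append its normalized orthogonal component to $(e_i')$, and append a new unit vector orthogonal to the current $e_i$ to $(e_i)$. Return $\sum_i(e_i'^Tv')e_i$.
2. At the start, report $z_{-1}$ and $z_0$.
3. In step $t$, check whether $v$ lies in the span of the $e_i$. If not, append its normalized orthogonal component to $(e_i)$, and append the normalized component of $z_t$ orthogonal to the current $e_i'$ to $(e_i')$. Then report $r[D]Ov$.

In both applications below, the last-mentioned component of $z_t$ is nonzero (almost surely in the second). The lists have length at most $2T+2<Nm$. At the end, $O$ can be completed to an orthogonal matrix consistent with every answer.

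**LEMMA 4.1.** *The answers through step $t$ can be computed from the requests, the new unit vectors chosen in item 1, and the numbers*

$$
\sum_j\varphi(x_j)B_j(a,a'),\qquad \varphi\in\mathcal P_t,\quad -1\le a,a'\le t. \tag{4.1}
$$

*Proof.* We maintain for each $e_i'$ a representation $\sum_{a\le t}r_a[D]z_a$ with $r_a\in\mathcal R_t$. The inner product of two vectors so represented is a sum of numbers (4.1). Thus all orthogonalizations, normalizations, and tests for linear dependence can be performed on the representations. Multiplication by $p/q_t$ maps $\mathcal R_{t-1}$ into $\mathcal R_t$, so step $t$ preserves this form. The claim follows by induction. $\square$

### 4.2. A family of structures

It suffices to treat $l=1$, since further vectors $b_j$ can be set to zero. Put $T=8S+2P+1$. We take $\|z_{-1,j}\|=\|z_{0,j}\|=N^{-1/2}$ for all $j$ and define

$$
\mu_j=NB_j(-1,0)\in[-1,1].
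$$

For a small absolute constant $\beta>0$ and numbers $t_1,t_2,t_3\in[0,1/2]$, consider the instance

$$
K=9I_2\oplus O^TDO,\qquad
f=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad
b=\beta\begin{pmatrix}1\\1\\O^Tz_{-1}\end{pmatrix},\qquad
\ell=\begin{pmatrix}t_1\\t_2\\t_3O^Tz_0\end{pmatrix}. \tag{4.2}
$$

Every eigenvalue of $K$ is multiple, so $K(\gamma)-\sigma$ is singular whenever $K-\sigma$ is. For any other $\sigma$, the Sherman–Morrison formula answers a solve, including the test for singularity, from $(K-\sigma)^{-1}v$ and $(K-\sigma)^{-1}b$.

After separating real and imaginary parts, a solve costs at most eight steps with $\sigma_t=\sigma$, and a product costs two steps with $\sigma_t=\infty$. We pad the run to $T$ steps with entries $\infty$. Every admissible algorithm thus produces an admissible list with $T_0\le8S$.

We next compute the objective. Put

$$
r_0=\frac1{9-s(\omega)},\qquad Y=\beta^2(2r_0+H_{\mathbf 1}),\qquad
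\Phi=\frac{\gamma\beta r_0}{1+\gamma Y},\qquad y_0=r_0(1-\beta\Phi).
$$

The Sherman–Morrison formula gives

$$
y=t_1y_0-\Phi h,\qquad h=\beta(t_2r_0+t_3H_\mu).
$$

In particular, $g$ depends on $O,z_{-1},z_0$ only through $\mu$, and

$$
g'(\gamma)=t_1^2\int_1^2\partial_\gamma|y_0|^2\,d\omega-2t_1\operatorname{Re}\int_1^2\partial_\gamma(\bar y_0\Phi)\,h\,d\omega+\int_1^2\partial_\gamma|\Phi|^2\,|h|^2\,d\omega. \tag{4.3}
$$

On the band, $|s|\le4$, so $c\le\operatorname{Re}r_0\le|r_0|\le C$. Lemma 3.2 gives $|Y|\le C\beta^2$. Using $\partial_\gamma\Phi=\beta r_0/(1+\gamma Y)^2$, we obtain

$$
\partial_\gamma|y_0|^2=-2\beta^2|r_0|^2\big(\operatorname{Re}r_0+O(\beta^2)\big),\qquad
\partial_\gamma|\Phi|^2=2\gamma\beta^2|r_0|^2\big(1+O(\beta^2)\big).
$$

Fix $\beta$ so small that $\|b\|\le1$, $|Y|\le1/2$, and

$$
\partial_\gamma|y_0|^2\le-c,\qquad \partial_\gamma|\Phi|^2\ge c\gamma \tag{4.4}
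$$

for $1\le\omega\le2$ and $0\le\gamma\le1$. The functions $y_0$ and $\Phi$ and their first two derivatives in $\gamma$ are bounded by absolute constants.

**LEMMA 4.2.** *There is an absolute constant $c_1>0$ such that the following hold.*

1. *If $h=0$, then $g'\le-ct_1^2$ on $[0,1]$.*
2. *If $t_1\le c_1\|h\|$, then $g'\ge c\|h\|^2$ on $[1/2,1]$.*
3. *If $\|h\|$ is bounded by an absolute constant, then $|g''|\le C$, and for $\varepsilon\le1$ every $\varepsilon$-solution is $C\sqrt\varepsilon$-stationary.*

*Proof.* The first statement follows from (4.3) and (4.4). These also give

$$
g'(\gamma)\ge c\gamma\|h\|^2-C(t_1^2+t_1\|h\|),
$$

which proves the second. Differentiating (4.3) bounds $g''$. If $\gamma$ is $\varepsilon$-optimal and $\gamma'\in[0,1]$, then

$$
-\varepsilon\le g\big(\gamma+\sqrt\varepsilon(\gamma'-\gamma)\big)-g(\gamma)\le\sqrt\varepsilon\,g'(\gamma)(\gamma'-\gamma)+C\varepsilon .
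$$

This proves the third statement. $\square$

### 4.3. Deterministic algorithms

*Proof of Theorem 2.1, case 1.* Take $t_2=0$ and $t_3=1/2$. By (3.3), we can fix $t_1=ce^{-C\rho S}$ in advance so that $t_1\le c_1\|\beta H_w/2\|$ for every vector $w$ supplied by Lemma 3.2 with $T_0\le8S$.

Let $E_1,\dots,E_m$ be the standard basis of $\mathbb R^m$. For $\mu\in[-1,1]^N$, choose

$$
z_{-1,j}=\frac{E_1}{\sqrt N},\qquad
z_{0,j}=\frac{\mu_jE_1+\sqrt{1-\mu_j^2}\,E_2}{\sqrt N},\qquad
z_{t,j}=E_{t+2}\quad(t\ge1).
$$

Then $z_t$ is orthogonal to all $e_i'$ present before step $t$. Select the new unit vectors in Procedure 1 by a fixed rule depending only on the list $(e_i)$.

Run the algorithm with $\mu=0$, and let $w$ be the vector of Lemma 3.2 for the resulting list. Replacing $\mu=0$ by $\mu=w$ changes only the Gram entries $B_j(-1,0)=B_j(0,-1)$. By (3.2), it changes none of the numbers (4.1). Lemma 4.1 and induction show that the two runs have the same inputs $f,b,\ell$, the same requests, and the same answers. They return the same design $\gamma$.

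By Lemma 4.2, this design is $C\sqrt\varepsilon$-stationary for both instances. If $\gamma\le1/2$, test stationarity of the first instance with $\gamma'=1$. If $\gamma\ge1/2$, test the second with $\gamma'=0$. In either case, $\sqrt\varepsilon\ge ct_1^2$. Hence $\varepsilon\ge ce^{-C\rho S}$, which gives the assertion for $\varepsilon\le\varepsilon_0$. $\square$

### 4.4. Randomized algorithms

For a randomized algorithm, the distribution of the instance must be fixed before the shifts are known. Let the $2N$ vectors $\sqrt Nz_{-1,j}$ and $\sqrt Nz_{0,j}$ be independent and uniform on the unit sphere of $\mathbb R^m$. Let $O$ be an independent Haar orthogonal matrix.

Conditional on the relations $Oe_i=e_i'$ exposed so far, $O$ is a uniformly distributed isometry between the two orthogonal complements. The image or preimage of a new orthogonal unit vector is therefore uniform on the corresponding sphere.

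Consequently, Procedure 1 generates the correct joint law of $\mu$ and the run if $z_1,\dots,z_T$ are independent standard Gaussian vectors and the new unit vectors in item 1 are drawn uniformly using independent random seeds. We work with this version of the experiment.

Let $\mathcal G$ consist of these seeds, the algorithm's random choices, and all entries of the $B_j$ except $B_j(-1,0)=B_j(0,-1)$.

**LEMMA 4.3.** *Conditional on $\mathcal G$, the vector $\mu$ is uniform on a box in $\mathbb R^N$. With probability at least $3/4$, its distance from the boundary of this box in the maximum norm is at least $N^{-6}$.*

*Proof.* Almost surely, $z_{1,j},\dots,z_{T,j}$ span a subspace of $\mathbb R^m$ whose orthogonal complement has dimension three. Decompose the unit vectors $\sqrt Nz_{-1,j}$ and $\sqrt Nz_{0,j}$ accordingly. Then

$$
\mu_j=\mu_j^0+a_ja_j'\upsilon_j .
$$

Here $\mu_j^0$ is the inner product of the components in the span, $a_j$ and $a_j'$ are the lengths of the other two components, and $\upsilon_j$ is the cosine of the angle between them. The numbers $\mu_j^0,a_j,a_j'$ are determined by $\mathcal G$.

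Given the Gaussian vectors and the components in their span, the two remaining directions are independent and uniform on a two-dimensional sphere. Their cosine is uniform on $[-1,1]$. Thus the $\upsilon_j$ are independent uniform variables, independent of $\mathcal G$, which proves the first statement.

A coordinate of a uniform unit vector in $\mathbb R^m$ has density at most $\sqrt m$. Hence each of $a_j,a_j'$ is below $N^{-2}$ with probability at most $2\sqrt m\,N^{-2}$. Also, $1-|\upsilon_j|<N^{-2}$ has probability $N^{-2}$. Outside an event of probability at most $(4\sqrt m+1)/N$, we therefore have $a_ja_j'(1-|\upsilon_j|)\ge N^{-6}$ for every $j$. For large $C_0$, that probability is at most $1/4$. $\square$

*Proof of Theorem 2.1, case 2.* Since $|\operatorname{Im}s(\omega)|\ge c\eta$, we have $|H_\mu|\le CQ$ on the band for all $\mu\in[-1,1]^N$. Take $t_2=1/2$ and $t_3=c_2\eta$, with $c_2$ so small that $|t_3H_\mu|\le\frac14\operatorname{Re}r_0$. Then

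$$
c\le\operatorname{Re}h\le|h|\le C .
$$

Choose a positive absolute constant $t_1\le1/2$ with $t_1\le c_1\|h\|$ for all such $\mu$.

Lemma 4.2 gives $g'\ge c$ on $[1/2,1]$. At $\gamma=0$ we have $\partial_\gamma(\bar y_0\Phi)=\beta|r_0|^2$ and $\partial_\gamma|\Phi|^2=0$, so (4.3) gives $g'(0)\le-c$. As $|g''|\le C$, there is an absolute $\gamma_0\in(0,1/2)$ with $g'\le-c$ on $[0,\gamma_0]$. For sufficiently small $\varepsilon$, every $\varepsilon$-solution thus satisfies

$$
\gamma_0\le\gamma\le1/2,\qquad |g'(\gamma)|\le C\sqrt\varepsilon. \tag{4.5}
$$

Condition on $\mathcal G$. Successively for $t=0,\dots,T$, reveal all sums $\sum_j\mu_j\varphi(x_j)$ with $\varphi\in\mathcal P_t$. By Lemma 4.1, the data revealed before stage $t$ determine $\sigma_t$, and hence $\mathcal P_t$. At each stage we therefore condition a uniform distribution on linear functionals that are already fixed.

It follows that, at the end, $\mu$ is uniform on the intersection of its box with an affine subspace. The revealed data determine the output $\gamma$ and the vector $w$ of Lemma 3.2. By (3.2), $w$ is parallel to this subspace.

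Now reveal also the projection of $\mu$ orthogonal to $w$. Then $\mu=\tilde\mu+\xi w$, where $\tilde\mu$ is known and $\xi$ is uniform on a known interval $J$. Because $\|w\|_\infty\le1$, Lemma 4.3 shows that $|J|\ge N^{-6}$ with probability at least $3/4$.

For the fixed output $\gamma$, formula (4.3) is a quadratic polynomial in $\xi$. If $\gamma\ge\gamma_0$, then by (3.3) and (4.4) its leading coefficient is

$$
a=\beta^2t_3^2\int_1^2\partial_\gamma|\Phi|^2\,|H_w|^2\,d\omega\ge c\,\eta^2e^{-C\rho S}.
$$

A real quadratic with leading coefficient $a>0$ has modulus at most $\Delta$ on a set of measure at most $3\sqrt{\Delta/a}$. Applying this to (4.5), we find

$$
\frac12\le\Pr(\text{success})\le\frac14+CN^6Q\,\varepsilon^{1/4}e^{C\rho S}.
$$

Finally, $N\le C(S+P+1)^3Q^2$. Also $S\le Q^2e^{\rho S}$, because $\rho\ge\eta^2$. Since $Q\ge2$, there is an absolute constant $C_1$ with

$$
\varepsilon^{-1/4}\le(Q+P)^{C_1}e^{C\rho S}.
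$$

Take the exponent in the theorem to be at least $8C_1$, and large enough that $\varepsilon$ is small as required for (4.5). Then $\varepsilon^{-1/8}\le e^{C\rho S}$, which is the assertion. $\square$

## 5. A reduced model that attains the bound

Put

$$
\tau'=\min\{\tau,1/2\},\qquad \chi=\eta+\tau',\qquad F'=\min\{F,\lceil1/\chi\rceil\}.
$$

Then $\chi F'\le2$ and $\eta\chi F'\ge c\rho$.

**ALGORITHM 2.**

1. Let $\omega_1,\dots,\omega_{F'}$ be the midpoints of $F'$ equal subintervals of $[1,2]$. Factorize $K-\sigma_j$, where $\sigma_j=s(\omega_j-i\tau')$.
2. Set $k=\lceil C\log(Q/\varepsilon)/(\eta\chi F'^2)\rceil$ with $C$ sufficiently large. Compute an orthonormal basis $V$ of the span of
$$
(K-\sigma_j)^{-a}u,\qquad 1\le j\le F',\quad 1\le a\le k,\quad u\in\{f,b_1,\dots,b_l\}.
$$
3. Define $\widehat R_\gamma=V\big(V^*(K(\gamma)-s)V\big)^{-1}V^*$, $\widehat y=\ell^T\widehat R_\gamma f$, and $\widehat g=\int_1^2|\widehat y|^2d\omega$.
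4. Return a global minimizer of $\widehat g$ on $\Gamma$.

*Proof of Theorem 2.2.* Fix $\omega\in[1,2]$ and $s=s(\omega)$. Let $\sigma$ be the shift belonging to a nearest midpoint. Define

$$
R=(K-s)^{-1},\qquad U=(K-\bar\sigma)(K-\sigma)^{-1},\qquad \vartheta=\frac{s-\sigma}{s-\bar\sigma}.
$$

The matrix $U=I+(\sigma-\bar\sigma)(K-\sigma)^{-1}$ is unitary and commutes with $K$. From

$$
K-s=\frac{s-\bar\sigma}{\sigma-\bar\sigma}(K-\sigma)(I-\vartheta U)
$$

we obtain

$$
(I-\vartheta^kU^k)R=\frac{\sigma-\bar\sigma}{s-\bar\sigma}\sum_{a=0}^{k-1}\vartheta^aU^a(K-\sigma)^{-1}. \tag{5.1}
$$

We have $-\operatorname{Im}s\ge c\eta$, $c\chi\le-\operatorname{Im}\sigma\le C\chi$, and $|s-\bar\sigma|\le C(\chi+1/F')\le C/F'$. Thus

$$
1-|\vartheta|^2=\frac{4\operatorname{Im}s\operatorname{Im}\sigma}{|s-\bar\sigma|^2}\ge c\,\eta\chi F'^2. \tag{5.2}
$$

Let $|v|_1^2=v^*(K+I)v$. Since $|\lambda-s|\ge c\eta(1+\lambda)$ for $\lambda\ge0$, and $K\preceq K(\gamma)\preceq K+lI$,

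$$
|v^*(K(\gamma)-s)v|\ge c\eta|v|_1^2,\qquad |v^*(K(\gamma)-s)v'|\le C|v|_1|v'|_1. \tag{5.3}
$$

In particular, $R_\gamma=(K(\gamma)-s)^{-1}$ and $\widehat R_\gamma$ exist and map Euclidean unit vectors to vectors of $|\cdot|_1$-norm at most $CQ$.

Let $u\in\{f,b_1,\dots,b_l\}$. By (5.1), the distance of $Ru$ from the range of $V$ in this norm is at most $CQ|\vartheta|^k$. The identity

$$
R_\gamma u=Ru-\sum_j\gamma_j(b_j^TR_\gamma u)Rb_j
$$

bounds the distance of $R_\gamma u$ by $CQ^2|\vartheta|^k$. Galerkin orthogonality and (5.3) then give

$$
|(R_\gamma-\widehat R_\gamma)u|_1\le CQ^3|\vartheta|^k .
$$

We have $\partial y/\partial\gamma_j=-(\ell^TR_\gamma b_j)(b_j^TR_\gamma f)$, and the same formula holds with hats. With (5.2), this yields

$$
|g-\widehat g|+\|\nabla g-\nabla\widehat g\|\le CQ^5e^{-c\eta\chi F'^2k}\quad\text{on }\Gamma. \tag{5.4}
$$

Our choice of $k$ makes the right-hand side at most $\varepsilon/(2l)$. A minimizer of $\widehat g$ is therefore both $\varepsilon$-optimal and $\varepsilon$-stationary for $g$.

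The algorithm uses $(l+1)F'k$ solves and at most as many products. Since $\eta\chi F'^2\le4$, rounding $k$ up costs only a constant factor. The total is at most $C\rho^{-1}\log(Q/\varepsilon)$. $\square$

## 6. Consequences for ETR and EP

With the midpoint shift used in [13], ETR and EP have $F=1$ and $\tau=0$, regardless of the number of reduced models they build. Their adjoint solves are covered by Condition 1, because $\mathcal L^T=\mathcal L$. Their projected matrices and residuals require only products.

Theorem 2.1 therefore shows that any variant that keeps this shift and reliably returns an $\varepsilon$-solution needs $\Omega(Q^2\log(1/\varepsilon))$ solves in the worst case, within the stated ranges of $\varepsilon$. This remains true if it retains all earlier subspaces, uses other starting vectors, or replaces the error estimator and the optimization method.

Algorithm 2 needs only $O(Q\log(Q/\varepsilon))$ solves with one factorization at $\omega=3/2-i/2$. The system matrix is already complex at real frequencies, so this change affects neither its sparsity pattern nor the type of arithmetic. Moreover, (5.4) is a rigorous a priori bound for the objective and its gradient on the whole parameter box.

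Factorizations are usually more expensive than solves. We can account for this directly.

**COROLLARY 6.1.** *Fix $l$, let $0<\varepsilon\le\min\{\varepsilon_0,1/Q\}$, and put $\Lambda=\log(1/\varepsilon)$. Assign the cost $C_fF+S$ to the budgets of a deterministic algorithm, where $C_f\ge1$ is the price of a factorization measured in solves. The least cost of guaranteeing an $\varepsilon$-solution is*

$$
\Theta\big(C_f+Q\sqrt{C_f\Lambda}+Q\Lambda\big)
$$

*with real frequencies, and $\Theta(C_f+Q\Lambda)$ with complex frequencies.*

*Proof.* In this range, $\log(Q/\varepsilon)\le2\Lambda$. By Theorems 2.1 and 2.2, the cost for real frequencies is, up to constants, the minimum over $F\ge1$ of $C_fF+(Q+Q^2/F)\Lambda$. The arithmetic-geometric mean inequality gives the lower bound, and $F=\lceil Q\sqrt{\Lambda/C_f}\,\rceil$ attains it. For $\tau=\infty$ we have $\rho=\eta$ for every $F$, so $F=1$ is optimal up to a constant. $\square$

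## 7. Conclusions and further discussions

For hysteretically damped structures with a fixed number of adjustable springs, we have determined how the number and position of the shifts govern the number of solves needed for design optimization at high accuracy. With one real shift, quadratic dependence on $Q$ is unavoidable for every admissible algorithm, randomized ones included. One complex shift gives linear dependence, and additional shifts improve this by at most a constant factor.

These are worst-case statements. The hard instances have order polynomial in $Q$, $S$, and $P$, with many modes in the band, and structures with few nearby modes can be much easier. Algorithms that inspect the entries of $K$ or of its factors lie outside Condition 1. The upper bound does not count the arithmetic needed to minimize the reduced objective. Finally, we do not claim the randomized lower bound at constant accuracy.
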